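# Conservativeness of Reachable Set Decomposition Under Shared Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward reachable set (BRS) reconstructed from self-contained subsystems can be conservative when the subsystems share a disturbance. We ask how this error grows with the horizon $\tau$, for systems whose private states are positions that do not enter the dynamics, and for convex position targets. For the disturbed Dubins car, any fixed finite family of directional subsystems can err by a distance proportional to $\tau$. Such systems, however, have a subsystem in every direction. When all directions are used, the error for kinematic vehicles satisfying a steering condition is $O(\sqrt\tau)$ in every dimension. It is $O(\log\tau)$ if the vehicle is also rotation invariant and its effective speed $c$ is nonzero. For planar rotation-invariant vehicles with a monotone, piecewise regular Hamiltonian, we determine the worst-case error up to an additive constant. It is bounded if an explicit coefficient $a$, read off one subsystem, vanishes. Otherwise it is $(a/c)\log\tau$ for $c>0$, $\sqrt{2a\tau}$ for $c=0$, and $(a/|c|)(\log\tau-\log\log\tau)$ for $c<0$. All three laws occur for 3D vehicle models.

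## I. Introduction

Hamilton-Jacobi (HJ) reachability certifies nonlinear systems against bounded disturbances, at a cost exponential in the state dimension [2]. Chen, Herbert, Vashishtha, Bansal and Tomlin [1] reduce this cost by splitting the dynamics into self-contained subsystems and intersecting the back-projections of the subsystem BRSs. For the minimal BRS of an intersection target, this reconstruction is exact unless the subsystems share a disturbance. In that case it is an over-approximation, which [1] calls slightly conservative but does not bound.

The Dubins car in [1] is split into the subsystems $(p_x,\theta)$ and $(p_y,\theta)$. Nothing distinguishes these two axes: $(e\cdot p,\theta)$ is self-contained for every direction $e$. This suggests a question. *If all of these subsystems are used, how much conservativeness remains, and what causes it?*

Later work on decomposition repairs reconstructions near corners [3], allows more general dependencies between states [4], or decomposes the task instead of the state [5]. To our knowledge, it does not determine how the error caused by a shared disturbance grows. When there is no common state, half-spaces describe convex targets exactly; this is Hopf's formula [6].

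The closest quantitative results come from two other areas. Blackwell [7] showed that a player who can force every half-space containing a convex set can approach that set with square-root error, and [8] extends this to recurrent Markov games. Our $\sqrt\tau$ bound adapts his argument, in the form of control with a guide [9].

In periodic homogenization of coercive HJ equations, the known rates correspond to an error $O(\tau^{2/3})$ in general [10] and $O(1)$ for one player [11]. A sharp square-root rate for nonconvex equations in one dimension is reported in [12], and a sharp logarithmic rate for viscous quadratic equations is proved in [13]. Our systems have no viscosity. The mechanism is closer to the discrete game of Kohn and Serfaty [14], in which alternating moves produce motion by curvature.

The main contributions of this paper are a logarithmic bound on the error and, for a class of planar vehicles, its exact growth law. The paper is organized as follows:

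- Sections II and III define the error and evaluate it for the Dubins car.
- Section IV gives upper bounds in any dimension.
- Section V gives the exact growth law.
- Section VI computes the constants for two vehicles.

## II. Background

### A. System Dynamics

The state is $z=(p,z_c)$, where $p\in\mathbb R^k$ is the position and $z_c$ is the common state, which may be an angle or a rotation matrix. The dynamics are
$$
\dot p=g(z_c,u,d),\qquad \dot z_c=f_c(z_c,u,d). \tag{1}
$$
The control $u$ and the disturbance $d$ range over compact sets. The maps $g,f_c$ are bounded, uniformly continuous and uniformly Lipschitz in $z_c$, and $|g|\le M$. As in [1], the disturbance uses non-anticipative strategies $\gamma$. Our horizon $\tau\ge0$ is $-t$ in [1].

We write $B$ for the closed unit ball, $\sigma_C(e)=\max_{x\in C}e\cdot x$ for the support function of $C$, and $\operatorname{dist}_C$ for the distance from the position to $C$. Also $x^\pm=\max(\pm x,0)$ and $n(\psi)=(\cos\psi,\sin\psi)$.

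### B. Backward Reachable Sets and Value Functions

The minimal and maximal BRSs of a position target $C$ are
$$
\mathcal A(\tau;C)=\{z:\exists\gamma\ \forall u(\cdot),\ p(\tau)\in C\},\qquad
\mathcal R(\tau;C)=\{z:\forall\gamma\ \exists u(\cdot),\ p(\tau)\in C\}.
$$
We fix either one and call it $\mathcal B$. For a continuous payoff $\varphi$, let $S_\tau\varphi(z)$ be $\inf_\gamma\sup_u\varphi(z(\tau))$ in the minimal case and $\sup_\gamma\inf_u\varphi(z(\tau))$ in the maximal case. The Hamiltonian $\mathcal H(z,\lambda)$ is, respectively, $\max_u\min_d$ or $\min_u\max_d$ of $\lambda\cdot\dot z$.

We use three standard facts [15], [16, Ch. III].

- **(F1)** $S_{s+h}=S_sS_h$.
- **(F2)** $S_\tau\varphi(z)$ is monotone in $\varphi$ and depends only on its values at states reachable from $z$. For continuous nondecreasing $\Gamma$, we have $S_\tau(\Gamma\circ\varphi)=\Gamma\circ S_\tau\varphi$.
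- **(F3)** For locally Lipschitz $\varphi$, the function $V=S_\tau\varphi$ is the locally Lipschitz viscosity solution of $\partial_\tau V=\mathcal H(z,\nabla V)$ with initial value $\varphi$, and comparison holds on cones of dependence.

We apply comparison in the following form. Let $L$ exceed the maximal speed $|\dot z|$, and let $h\le1$. If $\mathcal H\le\eta$ at every subgradient of $\varphi$ within distance $L$ of $z$, then $S_h\varphi(z)\le\varphi(z)+h\eta$. If $\mathcal H\ge\eta$ at every supergradient there, the reverse inequality holds.

## III. Problem Formulation

### A. Definitions

For each unit vector $e$, the state $(e\cdot p,z_c)$ defines a self-contained subsystem of (1). Its target is the projection $e\cdot C$.

**Definition 1 (Reconstruction).** For a set $\mathcal N$ of unit vectors, the intersection of the back-projected subsystem BRSs is
$$
\hat{\mathcal B}_{\mathcal N}(\tau;C)=\bigcap_{e\in\mathcal N}\mathcal B\big(\tau;\{p:e\cdot p\in e\cdot C\}\big).
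$$
We omit $\mathcal N$ when it is the whole sphere.

The reconstruction in [1] corresponds to a box $C$ and the coordinate directions.

**Definition 2 (Margin).** $E(\tau)$ is the infimum of all $\varepsilon\ge0$ such that
$$
\mathcal B(\tau;C)\subseteq\hat{\mathcal B}(\tau;C)\subseteq\mathcal B(\tau;C+\varepsilon B) \tag{2}
$$
for every nonempty compact convex $C$.

The first inclusion always holds. Hence $E(\tau)$ is the supremum of $S_\tau\operatorname{dist}_C(z)$ over such $C$ and over $z\in\hat{\mathcal B}(\tau;C)$.

For the minimal BRS, (2) says that decomposition costs no more than inflating the obstacle by $\varepsilon$. For the maximal BRS, it gives a guaranteed inner approximation for the goal $C+\varepsilon B$. No reconstruction of the maximal BRS is given in [1] for intersection targets under shared control.

### B. Goals of This Paper

Our goal is the growth of $E(\tau)$ as $\tau\to\infty$. Table I lists the results.

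**Table I. Growth of the margin**

| Hypotheses | $E(\tau)$ | Location |
|---|---|---|
| Assumption 1 | $O(\sqrt\tau)$ | Thm. 1 |
| Assumption 1, with $\bar H$ strongly convex or concave | $O(\log\tau)$ | Thm. 1 |
| Assumption 2, $a=0$ | $O(1)$ | Thm. 2 |
| Assumption 2, $a>0$, $c>0$ | $(a/c)\log\tau+O(1)$ | Thm. 2 |
| Assumption 2, $a>0$, $c=0$ | $\sqrt{2a\tau}+O(1)$ | Thm. 2 |
| Assumption 2, $a>0$, $c<0$ | $(a/\lvert c\rvert)(\log\tau-\log\log\tau)+O(1)$ | Thm. 2 |

### C. Example: The Dubins Car with Disturbances

The model in [1] is $\dot p=v\,n(\theta)+(d_x,d_y)$, $\dot\theta=\omega+d_\theta$. Here $v>0$, $|\omega|\le\bar\omega$, $|d_\theta|\le\bar d_\theta$, and $(d_x,d_y)$ lies in a centered box $W$.

**Proposition 1.** *Consider the minimal BRS, and suppose $\nu=\bar d_\theta-\bar\omega>0$. For every finite $\mathcal N$ and nonempty compact $C$, there is $\epsilon>0$ such that*
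$$
\hat{\mathcal A}_{\mathcal N}(\tau;C)\not\subseteq\mathcal A(\tau;C+\epsilon\tau B)
$$
*for all large $\tau$. With all directions, $E(\tau)\le K:=4\pi v/\nu$.*

*Proof.* Every displacement lies in $\tau Z$, where $Z=vB+W$. The disturbance can cancel $\omega$ and prescribe any turn rate in $[-\nu,\nu]$. Every point of $B$ is the average of two unit vectors. By turning to each of them for half of the horizon, the disturbance forces a displacement within $K$ of any chosen point of $\tau Z$.

If $z\in\hat{\mathcal A}(\tau;C)$, no direction strictly separates $p+\tau Z$ from $C$. For convex $C$ these sets therefore meet, so $E(\tau)\le K$.

Now let $\mathcal N$ be finite and translate so that $0\in C$. The set $Z$ is symmetric and is not a polyhedron. So some $y\notin Z$ satisfies $|e\cdot y|<\sigma_Z(e)$ for all $e\in\mathcal N$. The displacements along $e$ that the above strategies force form an interval, being a continuous image of a convex set of inputs. For large $\tau$ this interval contains $\pm(\tau\sigma_Z(e)-K)$, and hence $\tau e\cdot y$.

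Thus states with $p=-\tau y$ lie in $\hat{\mathcal A}_{\mathcal N}(\tau;C)$. Their trajectories all end at least $\tau\operatorname{dist}(y,Z)-\operatorname{diam}C$ from $C$. ∎

For the two coordinate subsystems, the proof allows any $\epsilon<(\sqrt2-1)v$.

## IV. Upper Bounds on the Margin

For $e\in\mathbb R^k$, define the subsystem value
$$
w(e,z_c,s)=S_s[e\cdot p](z)-e\cdot p .
$$
It is independent of $p$, and it is positively homogeneous and $Ms$-Lipschitz in $e$. Every $z\in\hat{\mathcal B}(\tau;C)$ satisfies
$$
e\cdot p+w(e,z_c,\tau)\le\sigma_C(e)\quad\text{for all }e. \tag{3}
$$

**Assumption 1.** There are $\Lambda>0$ and a positively homogeneous $M$-Lipschitz function $\bar H$ such that $\tilde w(e,z_c,s)=w(e,z_c,s)-s\bar H(e)$ is $\Lambda$-Lipschitz in $e$, for all $z_c$ and $s\ge0$.

*Remark 1.* The number $\bar H(e)$ is the long-run speed of the subsystem in direction $e$. The assumption says that a small change of direction has a proportionally small one-time cost. Section IV-B verifies it for kinematic vehicles.

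**Theorem 1.** *Under Assumption 1,*
$$
E(\tau)\le3\Lambda+2\sqrt{\Lambda M\tau}. \tag{4}
$$
*If in addition, for some $\mu>0$, either $\bar H-\mu|\cdot|$ is convex or $\bar H+\mu|\cdot|$ is concave, then*
$$
E(\tau)\le3\Lambda+\frac{2\Lambda M}{\mu}\log\Big(1+\frac{\mu\tau}{2\Lambda}\Big). \tag{5}
$$

Both bounds follow from one tracking estimate.

**Lemma 1.** *Let Assumption 1 hold and let $|\delta|\le M$. Let $Y\subseteq(M-|\delta|)B$ be nonempty, compact and convex, with $\bar H\le\sigma_Y+\delta|\cdot|$. If $|p-y|\le\Lambda+\delta^-\tau$, then*
$$
S_\tau\operatorname{dist}_{y+\tau Y}(z)\le2\Lambda+\delta^+\tau+
\begin{cases}2\sqrt{\Lambda M\tau},&\delta=0,\\[2pt]
\dfrac{2\Lambda M}{|\delta|}\log\Big(1+\dfrac{|\delta|\tau}{2\Lambda}\Big),&\delta\ne0.\end{cases}
$$

*Proof.* For $0\le s\le\tau$, put
$$
\Phi_s(z)=\min_{x\in y+sY}\Big[\tfrac12|p-x|^2+\tilde w(p-x,z_c,\tau-s)\Big],\qquad R_s=\sqrt{2\Phi_s+\Lambda^2}.
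$$
Fix a state $z$ and a minimizer $x$, and let $e=p-x$. Since $|\tilde w|\le\Lambda|e|$, the number $2\Phi_s+\Lambda^2$ lies between $(|e|-\Lambda)^2$ and $(|e|+\Lambda)^2$. Hence $\big|R_s-|e|\big|\le\Lambda$.

Choose $v\in Y$ with $e\cdot v=\sigma_Y(e)$, so that $x+hv\in y+(s+h)Y$. If $z'$ is reachable from $z$ in time $h$, then $|p'-p-hv|\le(2M-|\delta|)h$. Therefore
$$
\Phi_{s+h}(z')\le\tfrac12|e|^2+\big[e\cdot(p'-p)+\tilde w(e,z_c',\tau-s-h)\big]-h\sigma_Y(e)+\Lambda(2M-|\delta|)h+2M^2h^2 .
$$
By (F1), applying $S_h$ to the bracket gives $\tilde w(e,z_c,\tau-s)+h\bar H(e)$. Since $\bar H(e)-\sigma_Y(e)\le\delta|e|\le\delta R_s+|\delta|\Lambda$, we obtain
$$
S_h\Phi_{s+h}\le\Phi_s+h\delta R_s+hm,\qquad m=2\Lambda M+2M^2h .
$$
It follows that $S_hR_{s+h}\le\Gamma(R_s)$, where
$$
\Gamma(\rho)=\sqrt{((\rho+h\delta)^+)^2+2hm}
$$
is continuous and nondecreasing.

Take $h=\tau/N$, $\rho_0=2\Lambda+\delta^-\tau$ and $\rho_{j+1}=\Gamma(\rho_j)$. At the given initial state $R_0\le\rho_0$, and everywhere $R_\tau\ge\operatorname{dist}_{y+\tau Y}$. By (F1) and (F2), $S_\tau\operatorname{dist}_{y+\tau Y}(z)\le\rho_N$.

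If $\delta=0$, then $\rho_N^2=4\Lambda^2+2m\tau$. Otherwise $\rho_j+h\delta\ge\rho_0+(j+1)h\delta\ge2\Lambda$ for $j<N$, so
$$
\rho_{j+1}\le\rho_j+h\delta+\frac{hm}{\rho_0+(j+1)h\delta}.
$$
Sum over $j$. In both cases, letting $N\to\infty$ gives the claim. ∎

### A. Proof of Theorem 1

Let $\tau>0$, $z\in\hat{\mathcal B}(\tau;C)$ and $C'=C+\Lambda B$. By (3),
$$
e\cdot p+\tau\bar H(e)\le\sigma_{C'}(e)\quad\text{for all }e. \tag{6}
$$

*General case.* Let $Y_0=(C'-p)/\tau$ and $Y=Y_0\cap MB$. The minimax theorem, (6) and the Lipschitz bound on $\bar H$ give
$$
\sigma_Y(e)=\sup_{v\in Y_0}\inf_{e'}\big[(e-e')\cdot v+M|e'|\big]=\inf_{e'}\big[\sigma_{Y_0}(e-e')+M|e'|\big]\ge\bar H(e).
$$
In particular $Y$ is nonempty. Since $p+\tau Y\subseteq C'$, Lemma 1 with $y=p$ and $\delta=0$ gives (4).

*Convex case.* Here $\bar H=\sigma_Y+\mu|\cdot|$ for some $Y\subseteq(M-\mu)B$. By (6), $p+\tau Y+\mu\tau B\subseteq C'$. Hence $\operatorname{dist}_C\le\Lambda+(\operatorname{dist}_{p+\tau Y}-\mu\tau)^+$. Lemma 1 with $y=p$ and $\delta=\mu$ gives (5).

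*Concave case.* Here $\bar H=-\sigma_{Y_1}-\mu|\cdot|$ for some $Y_1\subseteq(M-\mu)B$. By (6), there are $x\in C$ and $v\in Y_1$ with $|p-x-\tau v|\le\Lambda+\mu\tau$. Lemma 1 with $y=x+\tau v$, $Y=\{-v\}$ and $\delta=-\mu$ gives (5). ∎

### B. Kinematic Vehicles

Let $k\ge2$, let the common state be an attitude $Q\in SO(k)$, and consider
$$
\dot p=Q\,g_b(u,d)+g_0(u_0,d_0),\qquad\dot Q=Q\,\Omega(u,d). \tag{7}
$$
The matrix $\Omega$ is skew-symmetric, the four inputs range independently, and $|g_b|+|g_0|\le M$. The term $g_0$ models wind. Give skew-symmetric matrices the inner product $\frac12\operatorname{tr}(q^\top\Omega)$, and define
$$
H(P,q)=\max_u\min_d\big[P\cdot g_b+\langle q,\Omega\rangle\big],\qquad H_0(e)=\max_{u_0}\min_{d_0}e\cdot g_0 .
$$
For the maximal BRS, interchange the words max and min.

**Proposition 2.** *Suppose that the steering condition $|H(0,q)|\ge\nu|q|$ holds for all $q$, with $\nu>0$. Then (7) satisfies Assumption 1 with $\Lambda=7M/\nu$ and $\bar H(e)=c|e|+H_0(e)$ for some $c\in\mathbb R$. In particular, (5) holds with $\mu=|c|$ whenever $c\ne0$ and $cH_0$ is convex.*

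*Proof.* The Hamiltonian is the sum of $H$ and $H_0$. By uniqueness and rotational symmetry,
$$
w(e,Q,s)=w_b(Q^\top e,s)+sH_0(e), \tag{8}
$$
where $w_b$ is the value without wind.

Fix a unit vector $e$. By (F1) and (F2), $|\partial_sw_b|\le M$. Almost everywhere $\partial_sw_b=H(Q^\top e,\nabla_Qw_b)$, so
$$
\nu|\nabla_Qw_b|\le|H(0,\nabla_Qw_b)|\le2M.
$$
Two unit vectors at angle $\alpha$ differ by a rotation of length $\alpha$. Hence $w_b(\cdot,s)$ is $\lambda$-Lipschitz on the sphere, with $\lambda=2M/\nu$, and its oscillation there is at most $\pi\lambda$.

By (F1), the maximum of $w_b(\cdot,s)$ over the sphere is subadditive in $s$, and its minimum is superadditive. Fekete's lemma gives $c$ with $\min w_b\le cs\le\max w_b$ for all $s$. So $|w_b-cs|\le\pi\lambda$ on the sphere. The homogeneous extension of $w_b-cs$ therefore has Lipschitz constant at most $\lambda\sqrt{1+\pi^2}\le7M/\nu$. Finally, $\bar H=\lim w/s$ is $M$-Lipschitz. ∎

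*Remark 2.* Our upper bounds use only (3), so they also hold for the larger set defined by (3). By (8), that set requires a single HJ computation, on the unit sphere. Additional directions need no additional PDE solves.

## V. Exact Growth for Planar Vehicles

Consider
$$
\dot p=Q(\theta)\,g_b(u,d),\qquad\dot\theta=\omega(u,d), \tag{9}
$$
where $Q(\theta)$ is the planar rotation. The Hamiltonian $H(P,q)$ is defined as above, now with $q\in\mathbb R$.

**Assumption 2.** $H$ is nondecreasing in $q$, as it is when $\omega\ge0$. There are a number $c$ and, for all $\eta$ near $c$, $2\pi$-periodic functions $q_\eta$ with the following properties.

1. There are finitely many distinct breakpoints per period, each a $C^2$ function of $\eta$. Between consecutive breakpoints, $q_\eta(\psi)$ is $C^2$ in $(\psi,\eta)$ up to the boundary, and $H(n(\psi),q_\eta(\psi))=\eta$.
2. The jump of $q_\eta$ at each breakpoint is either nonzero at $\eta=c$ or zero for all $\eta$.
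3. The integral $I(\eta)=\int_0^{2\pi}q_\eta\,d\psi$ vanishes at $\eta=c$.

Since $H$ is Lipschitz and nondecreasing in $q$, we have $I'(c)\ge2\pi/\max|\omega|>0$. Continuity and monotonicity also give
$$
H(n(\psi),q)=\eta\quad\text{for all $q$ between $q_\eta(\psi-)$ and $q_\eta(\psi+)$.} \tag{10}
$$

**Definition 3 (Creases).** A crease is a breakpoint at which $q_c$ jumps downward. If the creases in one period have jump sizes $J_i>0$, put
$$
a=\frac{\sum_iJ_i^2}{2I'(c)}. \tag{11}
$$

*Remark 3.* Creases are the convex kinks of the steady subsystem value function. Informally, when the target is curved with radius $r$, the player avoiding it gains a distance $J_i^2/(2r)$ each time the heading passes a crease. One revolution takes time $I'(c)$, so the gain in speed is $a/r$. The subsystems have flat targets and do not see this gain.

**Theorem 2.** *Let (9) satisfy Assumption 2. Then $E(\tau)=\ell(\tau)+O(1)$ as $\tau\to\infty$, where*
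$$
\ell(\tau)=\begin{cases}
0,&a=0,\\
(a/c)\log\tau,&a>0,\ c>0,\\
\sqrt{2a\tau},&a>0,\ c=0,\\
(a/|c|)(\log\tau-\log\log\tau),&a>0,\ c<0.
\end{cases}
$$
*Up to $O(1)$, the margin is attained by a disc of radius $c^+\tau+K$, with $K$ independent of $\tau$.*

The proof compares flat and circular targets. We treat each in a lemma.

**Lemma 2.** *There is $K_0$ such that, for all unit $e$, all states and all $\tau\ge0$,*
$$
|w(e,\theta,\tau)-c\tau|\le K_0,\qquad S_\tau|e\cdot p|\le\max\big(|e\cdot p|+c\tau,\ c^+\tau\big)+K_0 .
$$

*Proof.* Since $I(c)=0$, there is a periodic Lipschitz function $\chi$ with $\chi'=-q_c$. For $e=n(\alpha)$, let $\varphi_e=e\cdot p+\chi(\alpha-\theta)$. By (10), the Hamiltonian equals $c$ at every subgradient and supergradient of $\varphi_e$. Hence $S_\tau\varphi_e=\varphi_e+c\tau$. As $\chi$ is bounded, the first bound follows.

The function $\varphi=\max(\varphi_e,\varphi_{-e})$ differs from $|e\cdot p|$ by a bounded amount. Where $\varphi$ is large, the same branch is active along all trajectories of duration $h\le1$. So $S_h\varphi\le\max(\varphi+ch,K')$ everywhere, for some constant $K'$. Iterating with (F1) and (F2) gives the second bound. ∎

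**Lemma 3.** *There are continuous functions $G^\pm$ with $G^\pm-|p|$ bounded, and a constant $K_1\ge0$, such that the maps*
$$
\Gamma_\pm(\rho)=\rho+h\Big(c+\frac a\rho\Big)\pm\frac{K_1}{\rho^2}
$$
*satisfy*
$$
S_hG^+\le\Gamma_+(G^+),\qquad S_hG^-\ge\Gamma_-(G^-) \tag{12}
$$
*for all $h\le1$ and all sufficiently large $|p|$. If $a=0$, one can take $K_1=0$.*

### A. Proof of Lemma 3

Let $X=Q(\theta)^\top p$ and $q_X(\psi)=X\cdot n'(\psi)$. Suppose that a function of $X$ has a subgradient or supergradient $\lambda n(\psi)$ with $\lambda>0$. By the chain rule, the corresponding value of $\mathcal H$ is
$$
\lambda H\big(n(\psi),q_X(\psi)\big). \tag{13}
$$

*Step 1: Construction.* Fix a sign and a constant $D$, to be chosen in Step 3. For large $r$, put
$$
\Delta_i=\frac{J_i^2}{2r}\pm\frac D{r^2},
$$
and define $\eta=\eta(r)$ by $I(\eta)=\sum_i\Delta_i$. By (11), $\eta=c+a/r+O(r^{-2})$.

Let $\chi_r$ be the right-continuous function that jumps upward by $\Delta_i$ at the $i$th crease of $q_\eta$ and is a primitive of $-q_\eta$ between creases. Normalize it to vanish at a fixed point that is not a breakpoint of $q_c$. It is upper semicontinuous, and it is periodic by the choice of $\eta$. Define
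$$
G_r(X)=\max_\psi F(\psi),\qquad F(\psi)=X\cdot n(\psi)+\chi_r(\psi).
$$
The function $G_r$ is convex, and its subdifferential is the convex hull of the vectors $n(\psi)$ over all maximizers. Away from breakpoints, $F'=q_X-q_\eta$.

For $r$ large in terms of $D$, we have $0<\Delta_i\le J_i^2/r$. The implied constants in Step 2 and in (14) are therefore independent of $D$.

*Step 2: Maximizers other than creases.* Let $X=|X|n(\alpha)$ with $\big||X|-r\big|\le L$. If $\psi$ is a maximizer with $|\psi-\alpha|\le\pi$, comparison with $F(\alpha)$ gives
$$
|X|\big(1-\cos(\psi-\alpha)\big)=O\big(|\psi-\alpha|+1/r\big).
$$
So all maximizers lie in a window $|\psi-\alpha|=O(1/r)$. Such a window contains at most one breakpoint. On it $q_X=O(1)$, and $F''=-r+O(1)$ away from the breakpoint.

At a breakpoint that is not a crease, $F$ is continuous and $F'$ does not jump upward. Thus, if the window contains no crease, $F$ is strictly concave on it and the maximizer is unique.

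Any maximizer $\psi$ that is not a crease satisfies $F'(\psi-)\ge0\ge F'(\psi+)$. By (10), it has $H(n(\psi),q_X(\psi))=\eta$.

*Step 3: A crease in the window.* Let the crease be at $b$, with data $J$ and $\Delta$. Put $\kappa=F'(b+)=O(1)$, so that $F'(b-)=\kappa-J+O(1/r)$. The function $F$ is strictly concave on each side of $b$. For $0<s=O(1/r)$,
$$
F(b-s)-F(b)=-\Delta+(J-\kappa)s-\tfrac12rs^2+O(r^{-2}).
$$
Enlarge the window by a constant factor so that $b$ and $b-(J-\kappa)^+/r$ are interior to it. Taking the supremum over its left part gives
$$
\sup_{\psi<b}F(\psi)-F(b)=\frac{((J-\kappa)^+)^2-J^2}{2r}\mp\frac D{r^2}+O(r^{-2}). \tag{14}
$$
Choose $D$ larger than the implied constant for every crease.

Consider the lower sign. If $\kappa\le0$, then (14) is positive. If $\kappa>0$, then $F$ increases to the right of $b$. So a crease is never a maximizer. A convex function has a supergradient only where it is differentiable. By Step 2 and (13), $\mathcal H=\eta$ at every supergradient of $G_r$.

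Consider the upper sign. If $\kappa>0$, then (14) is negative. The maximizer is then unique and lies to the right of $b$, so $\mathcal H=\eta$.

If $\kappa\le0$, the only possible maximizers are $b$ and one point $\psi^*<b$. At $b$ we have $q_X(b)\le q_\eta(b+)$. If $\psi^*$ is a maximizer, concavity gives $q_X\le q_\eta$ on $[\psi^*,b)$. By monotonicity, $H(n(\psi),q_X(\psi))\le\eta$ at each maximizer and between them. Every subgradient has the form $\lambda n(\psi)$ for such a $\psi$, with $\lambda=1-O(r^{-2})$. By (13), $\mathcal H\le\eta+O(r^{-2})$ at every subgradient.

At states with $|p|=r$, (F3) now gives
$$
S_hG_r^+\le G_r^++h\eta+O(r^{-2}),\qquad S_hG_r^-\ge G_r^-+h\eta, \tag{15}
$$
where the superscript records the sign and each sign has its own $\eta$.

*Step 4: Varying the radius.* Let $r,r'$ be within $L$ of $|X|$. Passing from $r$ to $r'$ changes $\eta$, the jumps $\Delta_i$ and the breakpoints by $O(|r-r'|/r^2)$.

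Take a maximizer for either radius. If it is near a crease, shift it together with that crease, so that it does not cross a jump. The value of $\chi$ then changes by $O(|r-r'|/r^2)$. So does $X\cdot n(\psi)$, because $q_X=O(1)$ in the window. Hence
$$
|G_r(X)-G_{r'}(X)|=O(|r-r'|/r^2). \tag{16}
$$

Set $G^\pm=G^\pm_{\max(|X|,r_0)}(X)$ for a large constant $r_0$. These functions are continuous and differ from $|p|$ by a bounded amount. By (16), they agree with $G_r^\pm$ up to $O(r^{-2})$ on all states reachable within time $1$ from $|p|=r$. Together with (15) and $a/r=a/G^\pm+O(r^{-2})$, this proves (12).

If $a=0$, there are no creases. Then $\eta=c$, the function $G_r$ does not depend on $r$, and Step 2 gives $\mathcal H=c$ exactly. So $K_1=0$ suffices. ∎

### B. Proof of Theorem 2

Let $\tau\ge1$, $N=\lceil\tau\rceil$ and $h=\tau/N\in[\frac12,1]$. Suppose first that $a>0$.

*Step 1: Reduction to a scalar recursion.* Choose $\bar\rho$, independent of $\tau$, so large that on $[\bar\rho-1,\infty)$ the maps $\Gamma_\pm$ are increasing and
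$$
\frac a{4\rho}\le\Gamma_\pm(\rho)-\rho-hc\le\frac{2a}\rho. \tag{17}
$$
If $c\ne0$, also require $2a/\bar\rho\le|c|/4$.

The function $S_hG^+-G^+$ is bounded, and $G^-$ is bounded below. After enlarging $\bar\rho$, we can therefore modify $\Gamma_\pm$ below $\bar\rho$ so that they are continuous and nondecreasing and (12) holds at every state. For $\Gamma_+$, use the constant $\Gamma_+(\bar\rho)$. For $\Gamma_-$, lower it on $[\bar\rho-1,\bar\rho)$ and use the constant $\inf G^-$ to the left of that interval. By (F1) and (F2),
$$
S_\tau G^+\le\Gamma_+^N(G^+),\qquad S_\tau G^-\ge\Gamma_-^N(G^-). \tag{18}
$$

*Step 2: Solution of the recursion.* Let $\rho_j$ be an orbit of either map, with $\bar\rho\le\rho_0-c^-\tau=O(1)$. By (17), $\rho_j\ge\bar\rho$ for all $j\le N$.

If $c=0$, then (17) gives $\rho_j^2\ge\bar\rho^2+aj/2$. Also $\rho_{j+1}^2=\rho_j^2+2ah+O(1/\rho_j)$. Summing gives $\rho_N^2=2a\tau+O(\sqrt\tau)$.

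If $c\ne0$, the orbit is monotone with steps of size at least $|c|/4$, so $\sum_j\rho_j^{-2}=O(1)$. The function $\Psi(\rho)=\rho-(a/c)\log\rho$ satisfies $\Psi(\rho_{j+1})=\Psi(\rho_j)+hc+O(\rho_j^{-2})$. Summing gives
$$
\rho_N-\frac ac\log\rho_N=c\tau+O(1)\quad(c>0),\qquad
\rho_N+\frac a{|c|}\log\rho_N=\frac a{|c|}\log\tau+O(1)\quad(c<0).
$$

In all three cases, $\rho_N=c^+\tau+\ell(\tau)+O(1)$. By (18), for a sufficiently large constant $K_2$,
$$
S_\tau|p|\le c^+\tau+\ell(\tau)+O(1)\quad\text{if }|p|\le c^-\tau+K_0, \tag{19}
$$
$$
S_\tau|p|\ge c^+\tau+\ell(\tau)-O(1)\quad\text{if }|p|=c^-\tau+K_2. \tag{20}
$$

If $a=0$, Lemma 3 gives $S_hG^+\le\max(G^++hc,K')$ for some constant $K'$. Iteration again yields (19). No lower bound is needed in this case.

*Step 3: Upper bound.* Let $z\in\hat{\mathcal B}(\tau;C)$. By (3) and Lemma 2, $e\cdot p+c\tau\le\sigma_C(e)+K_0$ for all unit $e$.

If $c\ge0$, translate so that the initial position is $0$. Then $c\tau B\subseteq C+K_0B$, so $\operatorname{dist}_C\le K_0+(|\cdot|-c\tau)^+$. If $c<0$, some point of $C$ is within $|c|\tau+K_0$ of $p$; translate it to the origin, so that $\operatorname{dist}_C\le|\cdot|$. In both cases (19) gives $S_\tau\operatorname{dist}_C(z)\le\ell(\tau)+O(1)$.

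*Step 4: Lower bound.* Let $C=(c^+\tau+K)B$ with $K=K_0+K_2+1$, and let $|p|=c^-\tau+K_2$. Lemma 2 gives $S_\tau|e\cdot p|<c^+\tau+K$ for every unit $e$. Hence $z\in\hat{\mathcal B}(\tau;C)$. By (20),
$$
S_\tau\operatorname{dist}_C(z)=\big(S_\tau|p|-c^+\tau-K\big)^+\ge\ell(\tau)-O(1).\qquad∎
$$

## VI. Examples

Both examples concern the minimal BRS. Both have $H(0,q)=q$, so Proposition 2 also applies to them.

### A. A Unicycle That Veers

Consider
$$
\dot p=u\,n(\theta),\qquad\dot\theta=1-u+ud,\qquad u,d\in[0,1].
$$
The vehicle turns left on the spot or drives forward. While it drives, the disturbance can pull it to the left. The Hamiltonian is $H(P,q)=\max\big(q,\ P_1+\min(0,q)\big)$. For $0<\eta<1$,
$$
q_\eta(\psi)=\begin{cases}\eta-\cos\psi,&\cos\psi>\eta,\\ \eta,&\cos\psi<\eta,\end{cases}
\qquad I(\eta)=2\pi\eta-2\sqrt{1-\eta^2}.
$$
Assumption 2 holds with $c=(1+\pi^2)^{-1/2}$ and $I'(c)=2/(\pi c^2)$. There is one crease, at $\psi=-\arccos c$, and its size is $J=c$. Thus $a=\pi c^4/4$, and
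$$
E(\tau)=\frac{\pi}{4(1+\pi^2)^{3/2}}\log\tau+O(1).
$$
No fixed inflation of the obstacle satisfies (2) for all horizons and convex targets. This also shows that the order in (5) is optimal.

### B. A Vehicle with Sideslip

Let $u$ and $d$ range over the triangle with vertices $(1,0)$ and $(0,\pm1)$, and consider
$$
\dot p=(1-u_1-d_1)\,n(\theta)+(u_2+d_2)\,n'(\theta)+\xi,\qquad\dot\theta=u_1+d_1 .
$$
For a parameter $c\in\mathbb R$, the extra velocity $\xi\in|c|B$ is a control if $c>0$ and a disturbance if $c<0$. A disc is rotation invariant, so the system has the form (9), with
$$
H(P,q)=\operatorname{median}\big(q-|P_2|,\ P_1,\ q+|P_2|\big)+c|P|.
$$
For small $\epsilon=\eta-c$,
$$
q_\eta(\psi)=\epsilon-|\sin\psi|\operatorname{sgn}(\cos\psi-\epsilon),\qquad I(\eta)=(2\pi+4)\epsilon .
$$
There is one crease, at $\psi=-\pi/2$, and its size is $J=2$. Thus $a=1/(\pi+2)$ for every $c$, and all three unbounded laws in Theorem 2 occur. For $c=0$,
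$$
E(\tau)=\sqrt{\frac{2\tau}{\pi+2}}+O(1).
$$
Up to $O(1)$, this margin is attained by a fixed disc, so the order in (4) is optimal as well.

## VII. Conclusions and Future Work

For convex position targets, the conservativeness of decomposition under a shared disturbance has two sources. Using too few directions can cost a distance proportional to the horizon. For vehicles satisfying the steering condition, this part can be removed with a single subsystem computation. For the planar vehicles of Theorem 2, the remaining error is unbounded exactly when the steady subsystem value has a crease, and its growth is determined by the two numbers $a$ and $c$.

We have not treated reachable tubes, or private states that enter their own dynamics, as in the quadrotor models of [1]. It also remains open whether an analogue of (11) holds for Hamiltonians that are not monotone in $q$.
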